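\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Worst-Case Loss of $E_0$ Under Non-Binary Polarization Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Consider a discrete memoryless channel $W$ with an input alphabet $\X$ of size $q\ge2$ and a finite output alphabet. For equiprobable inputs, Gallager's function \cite{Gallager} is
\begin{equation}\label{eq:E0}
E_0(\rho,W)=-\log\sum_y\Bigl[\frac1q\sum_{x\in\X}W(y\mid x)^{\frac1{1+\rho}}\Bigr]^{1+\rho}.
\end{equation}
When $q=2$, a polarization step never decreases the total $E_0$ \cite{AT}. We ask how much $E_0$ one step can destroy when $q$ is larger, and how far this can be limited by a transformation chosen without knowledge of the channel.

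Let $L:\X^2\to\X$ be a Latin square, that is, a map that is bijective in each argument. Independent uniform letters $X_1,X_2$ are sent over channels $W_1,W_2$, and the receiver decodes first $U=L(X_1,X_2)$ and then $X_2$. This produces the channels
\begin{align}
W^-(y_1y_2\mid u)&=\frac1q\sum_{x_1,x_2:\,L(x_1,x_2)=u}W_1(y_1\mid x_1)W_2(y_2\mid x_2),\\
W^+(y_1y_2u\mid x_2)&=\frac1q\,W_1(y_1\mid x_1)W_2(y_2\mid x_2),\quad\text{where }L(x_1,x_2)=u.\label{eq:plus}
\end{align}
The loss of the step is
\[
\Delta=E_0(\rho,W_1)+E_0(\rho,W_2)-E_0(\rho,W^-)-E_0(\rho,W^+).
\]
Let $\Lambda(L)$ be its supremum over identical channels $W_1=W_2$, and $\Lambda'(L)$ its supremum over all pairs. Both are non-negative, since noiseless channels give $\Delta=0$.

Throughout, $\rho>0$ is fixed, logarithms are natural, $[z]_+=\max\{z,0\}$, and the constants in $O(\cdot)$ and $\lesssim$ depend only on $\rho$. We prove three statements.

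\medskip
\noindent\textbf{(A)} The best Latin squares of order $q$ satisfy
\begin{align}
\min_L\Lambda(L)&=\Bigl[\frac\rho2-1\Bigr]_+\log q+O(1),\label{eq:main1}\\
\min_L\Lambda'(L)&=\Bigl[\frac{\rho^2-\rho-1}{2\rho+1}\Bigr]_+\log q+O(1).\label{eq:main2}
\end{align}
Thus the loss can be kept bounded as $q$ grows exactly when $\rho\le2$ for identical channels, and exactly when $\rho\le(1+\sqrt5)/2$ for arbitrary pairs. A single square, depending on $q$ and $\rho$, attains both right-hand sides. If $\rho\le2$, this square also gives, for all $W_1=W_2=W$,
\begin{equation}\label{eq:double}
E_0(\rho,W^+)=\min\{2E_0(\rho,W),\,\rho\log q\}+O(1).
\end{equation}

\noindent\textbf{(B)} Every square satisfies $\Lambda(L)\le\Lambda'(L)\le\frac\rho2\log q$, and abelian groups reach this bound up to a constant. Precisely, if $\X$ is an abelian group and $L(x_1,x_2)=\pi_1(x_1)-\pi_2(x_2)$ for permutations $\pi_1,\pi_2$, then
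\begin{equation}\label{eq:group}
\Lambda(L)=\frac\rho2\log q+O(1).
\end{equation}
This covers addition modulo $q$ and all Latin squares that are linear over a finite field.

\medskip
\noindent\textbf{(C)} There is a constant $c(\rho)>0$ such that $\Lambda(L)\ge c(\rho)$ for every square of order $q\ge3$. Larger kernels cannot remove the loss either. Let $q\ge3$, let $U^n$ be the image of the inputs $X^n$ of $n$ copies of $W$ under a bijection of $\X^n$, and let $W^{(i)}$ be the channel from $U_i$ to $(Y^n,U^{i-1})$. Call the bijection \emph{trivial} if every event $\{U^i=u^i\}$ is a subcube, obtained by fixing $i$ coordinates of $X^n$. A trivial bijection has $E_0(\rho,W^{(i)})=E_0(\rho,W)$ for all $i$ and $W$. Every other bijection has
\begin{equation}\label{eq:nogo}
\sum_{i=1}^nE_0(\rho,W_*^{(i)})<nE_0(\rho,W_*),
\end{equation}
where $W_*$ outputs a uniformly chosen letter different from its input.

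\medskip
For $q=2$, the inequality $\Delta\le0$ is due to Ar{\i}kan \cite{Arikan} at $\rho=1$ and to Alsan and Telatar \cite{AT} for all $\rho\ge0$; its form for two different channels is recorded in \cite{Alsan}. Non-binary polarization was developed for cyclic groups in \cite{STA}, for finite fields in \cite{MT}, and for Latin squares in \cite{NT}. Abbe, Li and Madiman \cite{ALM} used additive combinatorics to compare linear kernels by the spread they create in mutual information. The result closest to (A) is that of \c{S}a\c{s}o\u{g}lu, Telatar and Ar{\i}kan \cite{STA}: a random permutation, shared with the receiver, makes the plus transformation square the average Bhattacharyya parameter. This implies \eqref{eq:double} at $\rho=1$ for their randomized transformation. By (B), no fixed permutation does so for all channels.

Isolated non-binary examples with $\Delta>0$ are easy to find, but we know of no earlier determination of the worst-case loss. The squares in (A) are not explicit. They are drawn from a distribution constructed by Jain and Pham \cite{JP} and by Keevash \cite{Keevash}, whose theorem is stated in the proof of Lemma~\ref{lem:square}. The division into light and heavy terms below is in the spirit of Kahn and Szemer\'edi \cite{FKS}. The last step of (C) is the Fourier proof \cite{ADFS} of a theorem of Greenwell and Lov\'asz \cite{GL}.

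\begin{IEEEproof}
Statement (C) consists of Lemmas~\ref{lem:constant} and~\ref{lem:kernel} in the Appendix. For (A) and (B), put
\[
p=1+\rho,\qquad \gamma=\frac{\rho^2-\rho-1}{2\rho+1},\qquad N(W)=q^\rho e^{-E_0(\rho,W)},
\]
and write $N_1,N_2,N^-,N^+$ for the values of $N$ at $W_1,W_2,W^-,W^+$. Lemma~\ref{lem:basic} gives $N^-\le\min\{q^\rho,N_1N_2\}$, so
\begin{equation}\label{eq:reduce}
\Delta=\log\frac{N^-N^+}{N_1N_2}\le\log\frac{N^+}{\Theta},\qquad
\Theta\triangleq\max\Bigl\{1,\frac{N_1N_2}{q^\rho}\Bigr\}.
\end{equation}
The same lemma gives $N^+\le\sqrt{N_1N_2}\le q^{\rho/2}\Theta$, which proves the upper bound in (B).

\medskip
\emph{Lower bounds.} By Lemma~\ref{lem:mix}, it suffices to find $a,b\in[1,q]$ with $ab=q$ and channels with $N_1\lesssim a^\rho$, $N_2\lesssim b^\rho$ and large $N^+$. We then have $\Lambda'(L)\ge\log N^+-O(1)$, and the same bound for $\Lambda(L)$ if $a=b$. We compute $N$ through Lemma~\ref{lem:basic}: it is an average over the outputs, in which a posterior uniform on $m$ letters contributes $m^\rho$.

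For \eqref{eq:main1}, let $L$ be arbitrary and $a=b=\sqrt q$. Partition $\X$ into blocks with sizes between $\sqrt q/2$ and $2\sqrt q$, and fix a letter $u_0$. Let $W_1$ output the block of $x_1$. Let $W_2$ output the block of the letter $x$ that solves $L(x,x_2)=u_0$. Then $N_1,N_2\le(2\sqrt q)^\rho$. With probability $1/q$ we have $U=u_0$. In that case the two outputs coincide, and the posterior of $X_2$ is uniform on at least $\sqrt q/2$ letters. Hence $N^+\ge2^{-\rho}q^{\rho/2-1}$.

For \eqref{eq:main2}, let $L$ be arbitrary, $b=q^{p/(2\rho+1)}$ and $a=q/b$, so that $b^p/q=a^\rho$ and $b^\rho/q=q^\gamma$. Fix a set $A$ of $m=\lceil b\rceil$ letters. Let $W_1$ merge the letters of $A$ into one output and be noiseless elsewhere. Let $W_2$ output $L(\tilde X,x_2)$, where $\tilde X$ is an independent uniform letter of $A$. Then $N_1\le1+m^p/q\lesssim a^\rho$ and $N_2=m^\rho\lesssim b^\rho$. The event $\{X_1\in A,\,U=Y_2\}=\{X_1=\tilde X\}$ has probability $1/q$, and on it the posterior of $X_2$ is uniform on $m$ letters. Hence $N^+\ge q^\gamma$.

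For \eqref{eq:group}, again let $a=b=\sqrt q$. A maximal chain of subgroups has consecutive members $G\subset G'$ with $|G|\le\sqrt q<|G'|$, and $G'/G$ is cyclic. Let $A$ be the union of $\lceil\sqrt q/|G|\rceil$ consecutive cosets of $G$ in $G'$. Then $\sqrt q\le|A|\le2\sqrt q$ and $|A-A|\le2|A|$. Let $W_j$ output $\pi_j(x_j)$ minus a uniform element of $A$, so that $N_j=|A|^\rho$. Since $U\in Y_1-Y_2+A-A$,
\[
H(X_2\mid Y_1Y_2U)=2\log|A|-H(U\mid Y_1Y_2)\ge\log(|A|/2).
\]
Lemma~\ref{lem:basic} now gives $N^+\ge2^{-\rho}q^{\rho/2}$, which completes (B).

\medskip
\emph{Upper bounds.} We claim that for every $q$ there is a square for which
\begin{equation}\label{eq:claim}
N^+\lesssim\Theta+\min\Bigl\{\frac{N_1+N_2}{q},\ \frac{k^\rho}{q}+\frac{N_1N_2}{k^p}\Bigr\}
\end{equation}
for all channels $W_1,W_2$ and all real $k\in[1,q]$. If $N_1=N_2$, the first entry of the minimum is at most $2q^{\rho/2-1}\Theta$. For $k=q^{p/(2\rho+1)}$, the second entry is at most $2q^\gamma\Theta$. Together with \eqref{eq:reduce}, these give the upper bounds in \eqref{eq:main1} and \eqref{eq:main2}. Since $N^+\ge\Theta$ by Lemma~\ref{lem:basic}, relation \eqref{eq:double} follows as well.

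It remains to prove \eqref{eq:claim}. As $N^+\le q^\rho$, we may assume that $q$ is large. Set
\[
\epsilon=\frac1{2p(p+2)},\qquad K=q^\epsilon,\qquad M=5K^{p+2}.
\]
For functions $f,g\ge0$ on $\X$ and sets $A,B\subseteq\X$, define
\[
(f*g)(u)=\sum_{x_1,x_2:\,L(x_1,x_2)=u}f(x_1)g(x_2),\qquad r(A,B,u)=(1_A*1_B)(u).
\]
Norms are taken with respect to counting measure. By Lemma~\ref{lem:square}, there is a square with the following properties, where $C_0$ is an absolute constant.

\smallskip
\noindent(P1) For all $A,B,T\subseteq\X$,
\[
\sum_{u\in T}r(A,B,u)\le\frac{2C_0}{q}|A||B||T|+3q.
\]
(P2) If each of $\Phi,\Psi$ is a family of functions $\X\to\{0,1,\dots,\lfloor K\rfloor\}$ with disjoint supports, then
\[
\sum_{\phi\in\Phi,\,\psi\in\Psi,\,u}\min\{(\phi*\psi)(u),M\}^p\lesssim q^2+\sum_{\phi,\psi}\bigl(\|\phi\|_p^p\|\psi\|_p^p+q^{-\rho}\|\phi\|_1^p\|\psi\|_1^p\bigr).
\]
(P3) If each of $\mathcal A,\mathcal B$ is a family of disjoint subsets of $\X$, then
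\[
\sum_{A\in\mathcal A,\,B\in\mathcal B,\,u}r(A,B,u)\,1\Bigl\{r(A,B,u)\ge\frac K8\Bigl(1+\frac{|A||B|}q\Bigr)\Bigr\}\le\frac8\epsilon\Bigl(\sum_A|A|+\sum_B|B|\Bigr).
\]

Call a finite indexed family $\F$ of non-negative functions a \emph{system} if $\sum_{f\in\F}f(x)^p\le1$ for every $x$. In particular $\sum_f\|f\|_p^p\le q$. For two systems $\F,\G$, put $\nu_1=\sum_{f\in\F}\|f\|_1^p$ and $\nu_2=\sum_{g\in\G}\|g\|_1^p$. We shall show that
\begin{equation}\label{eq:system}
\sum_{f,g}\|f*g\|_p^p\lesssim q^2+\frac{\nu_1\nu_2}{q^\rho}+\min\Bigl\{\nu_1+\nu_2,\ qk^\rho+\frac{\nu_1\nu_2}{k^p}\Bigr\}.
\end{equation}
The functions $W_j(y\mid\cdot)^{1/p}$ form a system with $\nu_j=qN_j$, and for these systems the left side equals $q^2N^+$, by Lemma~\ref{lem:basic}. So \eqref{eq:system} implies \eqref{eq:claim}. By Lemma~\ref{lem:regular}, we may assume that both systems are \emph{regular}: each member is non-zero, and its positive values are integer powers of two within a factor $K$ of one another.

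Write $f=\sum_Ac_A1_A$, where $A$ runs over the level sets of $f$ with values $c_A>0$, and similarly $g=\sum_Bc_B1_B$. Level sets of different members are regarded as distinct. Define
\[
h(A,B,u)=r(A,B,u)\,1\bigl\{r(A,B,u)\ge K(1+|A||B|/q)\bigr\}.
\]
Split $f*g$ into a heavy part and a light part,
\[
\eta_{f,g}(u)=\sum_{A,B}c_Ac_B\,h(A,B,u),\qquad \ell_{f,g}=f*g-\eta_{f,g}.
\]

To apply (P2) and (P3) to overlapping sets, we use the following \emph{thinning}. Suppose non-empty sets $A_i$ have weights with $\sum_{i:x\in A_i}w_i\le1$ for every $x$. Select each $A_i$ independently with probability $w_i/2$, and delete all points that lie in two or more selected sets. What remains of the selected sets is disjoint. Given that $A_i$ is selected, each of its points survives with probability at least $1/2$, by the union bound. The two systems are always thinned independently.

\medskip
\emph{The light part.} For a pair $f,g$, put $\alpha=\|f\|_\infty\|g\|_\infty$ and $\beta=\|f\|_1\|g\|_1/q$. The values $c_A$ are distinct powers of two, so $\sum_Ac_A\le2\|f\|_\infty$, and likewise for $g$. Therefore
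\begin{equation}\label{eq:lightmax}
\ell_{f,g}\le K\sum_{A,B}c_Ac_B\bigl(1+|A||B|/q\bigr)\le K(4\alpha+\beta).
\end{equation}

Suppose first that $\beta\ge K^\rho\alpha$, so that $\ell_{f,g}\le5K\beta$. Apply (P1) to $\{f>\lambda\}$, $\{g>\lambda'\}$ and $T=\{f*g>2C_0\beta\}$, and integrate over $0<\lambda<\|f\|_\infty$ and $0<\lambda'<\|g\|_\infty$. This gives $\sum_u[(f*g)(u)-2C_0\beta]_+\le3q\alpha$. Hence
\[
\|\ell_{f,g}\|_p^p\le2^\rho\bigl(q(2C_0\beta)^p+(5K\beta)^\rho\,3q\alpha\bigr)\lesssim q\beta^p=q^{-\rho}\|f\|_1^p\|g\|_1^p.
\]
These pairs contribute $O(\nu_1\nu_2/q^\rho)$ in total.

Now suppose that $\beta<K^\rho\alpha$. Let $m_f$ be the least positive value of $f$. By \eqref{eq:lightmax} and regularity, $\ell_{f,g}\le5K^p\alpha\le Mm_fm_g$. Thus
\[
\ell_{f,g}(u)\le m_fm_g\min\{S,M\},\qquad S\triangleq\frac{(f*g)(u)}{m_fm_g}.
\]
Thin the supports of the members of $\F$ with weights $m_f^p$, and those of $\G$ with weights $m_g^p$. For selected $f$ and $g$, let $\phi$ and $\psi$ be the restrictions of $f/m_f$ and $g/m_g$ to the surviving points. The resulting families satisfy the hypothesis of (P2).

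Given that $f$ and $g$ are selected, $\tilde S=(\phi*\psi)(u)$ lies in $[0,S]$ and has mean at least $S/4$. For $S>0$ we have $\min\{\tilde S,M\}\ge(\tilde S/S)\min\{S,M\}$, so Jensen's inequality gives
\[
\E\min\{\tilde S,M\}^p\ge4^{-p}\min\{S,M\}^p.
\]
The pair is selected with probability $m_f^pm_g^p/4$. Consequently, the sum of $\|\ell_{f,g}\|_p^p$ over the pairs with $\beta<K^\rho\alpha$ is at most $4^{p+1}$ times the expected left side of (P2). The expected right side is at most
\[
q^2+\sum_{f,g}\bigl(\|f\|_p^p\|g\|_p^p+q^{-\rho}\|f\|_1^p\|g\|_1^p\bigr)\le2q^2+\frac{\nu_1\nu_2}{q^\rho}.
\]
Combining the two cases,
\begin{equation}\label{eq:light}
\sum_{f,g}\|\ell_{f,g}\|_p^p\lesssim q^2+\frac{\nu_1\nu_2}{q^\rho}.
\end{equation}

\emph{The heavy part.} This part of the argument applies to all systems, regular or not. Take any subfamily of the level sets of $\F$ and any subfamily of those of $\G$, and thin them with weights $c_A^p$ and $c_B^p$. Suppose that $h(A,B,u)=r>0$ and that $A,B$ are selected. The count $\tilde r$ after thinning has mean at least $r/4$, so $\E[\tilde r\,1\{\tilde r\ge r/8\}]\ge r/8$. When $\tilde r\ge r/8$, the thinned triple is counted in (P3). Taking expectations in (P3) yields
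\begin{equation}\label{eq:sparse}
\sum_{A,B,u}c_A^pc_B^p\,h(A,B,u)\le D\Bigl(\sum_Ac_A^p|A|+\sum_Bc_B^p|B|\Bigr),\qquad D=\frac{128}\epsilon,
\end{equation}
with all sums restricted to the two subfamilies.

Unless both subfamilies are empty, they must therefore contain a set $A$ with $\sum_{B,u}c_B^ph(A,B,u)\le2D|A|$ or a set $B$ with $\sum_{A,u}c_A^ph(A,B,u)\le2D|B|$. Start with all the level sets and remove such sets one at a time. Assign each pair $(A,B)$ to whichever of the two is removed first. This writes $h=h_1+h_2$, where for every $A$ and every $B$, respectively,
\begin{equation}\label{eq:orient}
\sum_{B,u}c_B^p\,h_1(A,B,u)\le2D|A|,\qquad \sum_{A,u}c_A^p\,h_2(A,B,u)\le2D|B|.
\end{equation}

For a level set $A$, define $v_A(g,u)=\sum_Bc_Bh_1(A,B,u)$, the sum being over the level sets of $g$. These sets are disjoint and each row of $L$ contains $u$ once, so $\sum_Bh_1(A,B,u)\le|A|$. H\"older's inequality gives
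\[
v_A(g,u)^p\le|A|^\rho\sum_Bc_B^p\,h_1(A,B,u).
\]
Summing over $(g,u)$ and using \eqref{eq:orient}, we get $\|v_A\|_p^p\le2D|A|^p$. For each $f$, Minkowski's inequality over its level sets then gives
\[
\Bigl\|\sum_Ac_Av_A\Bigr\|_p^p\le2D\Bigl(\sum_Ac_A|A|\Bigr)^p=2D\|f\|_1^p.
\]
The same reasoning applies to $h_2$. Hence
\begin{equation}\label{eq:heavy1}
\sum_{f,g}\|\eta_{f,g}\|_p^p\lesssim\nu_1+\nu_2.
\end{equation}

For the other entry of the minimum in \eqref{eq:system}, assume by symmetry that $0<\nu_2\le\nu_1$. Order the level sets of each $g$ by decreasing value. Let $g'$ consist of the longest initial run that covers at most $k$ points, and let $g''=g-g'$. Then $\eta_{f,g}=\eta_{f,g'}+\eta_{f,g''}$ and $k\|g''\|_\infty\le\|g\|_1$.

Each column of $L$ contains $u$ once, so $h(A,B,u)$ sums to at most $k$ over the level sets of $f$ and $g'$. H\"older's inequality and \eqref{eq:sparse} give
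\[
\sum_{f,g}\|\eta_{f,g'}\|_p^p\le k^\rho\sum_{A,B,u}c_A^pc_B^p\,h(A,B,u)\le2Dqk^\rho.
\]
Next, $\sum_gg''(x)^p\le\nu_2/k^p$ for every $x$. The functions $k\nu_2^{-1/p}g''$ therefore form a system, whose parameter $\nu$ is at most $k^p$. Rescaling does not change $h$, so \eqref{eq:heavy1} gives
\[
\sum_{f,g}\|\eta_{f,g''}\|_p^p\lesssim\frac{\nu_2}{k^p}(\nu_1+k^p)=\frac{\nu_1\nu_2}{k^p}+\nu_2.
\]
Finally, $\nu_2\le\sqrt{\nu_1\nu_2}\le k^p+\nu_1\nu_2/k^p$ and $k^p\le qk^\rho$. Thus
\begin{equation}\label{eq:heavy2}
\sum_{f,g}\|\eta_{f,g}\|_p^p\lesssim qk^\rho+\frac{\nu_1\nu_2}{k^p}.
\end{equation}
Inequalities \eqref{eq:light}, \eqref{eq:heavy1} and \eqref{eq:heavy2} give \eqref{eq:system}, and with it statement (A).
\end{IEEEproof}

\section*{Appendix}

\begin{lemma}\label{lem:basic}
For a channel $W$, let $f_y=W(y\mid\cdot)^{1/p}$ and let $P_y$ be the posterior of the uniform input $X$ given $Y=y$. Then
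\begin{equation}\label{eq:N}
N(W)=\frac1q\sum_y\|f_y\|_1^p=\E\Bigl[\Bigl(\sum_xP_Y(x)^{1/p}\Bigr)^p\Bigr],\qquad e^{\rho H(X\mid Y)}\le N(W)\le q^\rho.
\end{equation}
The lower bound is an equality if and only if all posteriors are uniform on sets of one common size. Moreover, if $f_y$ and $g_{y'}$ are the functions attached to $W_1$ and $W_2$, then for every Latin square
\[
N^+=\frac1{q^2}\sum_{y,y'}\|f_y*g_{y'}\|_p^p,\qquad \Theta\le N^+\le\min\{N_1,N_2\},\qquad N^-\le N_1N_2.
\]
\end{lemma}
\begin{IEEEproof}
The identities follow from \eqref{eq:E0}, \eqref{eq:plus} and Bayes' rule. For a distribution $P$, Jensen's inequality gives $(\sum_xP(x)^{1/p})^p\ge e^{\rho H(P)}$, with equality exactly when $P$ is uniform on its support. A second application, over $Y$, gives the lower bound in \eqref{eq:N} and its equality case. The upper bound follows from the concavity of $z^{1/p}$.

Since $\|f*g\|_1=\|f\|_1\|g\|_1$, H\"older's inequality gives $N^+\ge N_1N_2/q^\rho$, while $N^+\ge1$ by \eqref{eq:N}. The function $f*g$ is a sum of permuted copies of $g$ with coefficients $f(x)$, so
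\begin{equation}\label{eq:young}
\|f*g\|_p\le\|f\|_1\|g\|_p,\quad\text{and symmetrically}\quad\|f*g\|_p\le\|f\|_p\|g\|_1.
\end{equation}
This gives $N^+\le\min\{N_1,N_2\}$. Lastly, the posterior of $U$ is obtained by merging entries of the product posterior of $(X_1,X_2)$. As $z^{1/p}$ is subadditive, $N^-\le N_1N_2$.
\end{IEEEproof}

\begin{lemma}\label{lem:mix}
Let $a,b\in[1,q]$ with $ab=q$, and let $W_1,W_2$ satisfy $N_1\lesssim a^\rho$ and $N_2\lesssim b^\rho$. Then $\Lambda'(L)\ge\log N^+-O(1)$. If $a=b$, then also $\Lambda(L)\ge\log N^+-O(1)$.
\end{lemma}
\begin{IEEEproof}
Let $R_m$ be the channel that outputs a uniformly chosen $m$-element set containing its input, so that $N(R_m)=m^\rho$. Combine $R_{\lceil a\rceil}$ with $R_{\lceil b\rceil}$. Their outputs $A,B$ are independent uniform sets. If $P$ is the posterior of $U$, then $\|P\|_2^2$ is the probability that two independent uniform cells of $A\times B$ hold the same letter.

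The two cells coincide with probability at most $1/q$. Distinct cells in one row or column hold different letters. Conditioned on lying in different rows and columns, the cells form a uniform such pair of $L$, and their letters agree with probability $1/(q-1)$. Hence $\E\|P\|_2^2\le3/q$. Since $H(P)\ge-\log\|P\|_2^2$, Jensen's inequality gives $H(U\mid AB)\ge\log(q/3)$. By \eqref{eq:N}, the minus channel of this pair has $N\ge(q/3)^\rho$.

A mixture of channels picks one of them uniformly and reveals its index along with its output. By \eqref{eq:N}, its $N$ is the average over the components. Likewise, the values of $N$ for the minus and plus channels of two mixtures are averages over pairs of components. Combine the mixture of $W_1,R_{\lceil a\rceil}$ with the mixture of $W_2,R_{\lceil b\rceil}$. If $a=b$, combine instead two copies of the mixture of $W_1,W_2,R_{\lceil a\rceil}$. In either case, the quotient defining $\Delta$ in \eqref{eq:reduce} has numerator at least $(q/3)^\rho N^+/81$ and denominator $O(q^\rho)$.
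\end{IEEEproof}

\begin{lemma}\label{lem:regular}
If \eqref{eq:system} holds for regular systems, then it holds for all systems, with a larger constant.
\end{lemma}
\begin{IEEEproof}
Round every positive value down to a power of two. This reduces the left side of \eqref{eq:system} by a factor of at most $4^p$ and does not increase the right side. Let $m=\lceil1/\epsilon\rceil$ and write $f=f_0+f_1+\dots+f_m$, where for $i\ge1$ the function $f_i$ keeps the values of $f$ in $(K^{-i}\|f\|_\infty,K^{1-i}\|f\|_\infty]$. Split $g$ in the same way. Then $f_0\le\|f\|_\infty/q$, so $\|f_0\|_1\le\|f\|_p$, and similarly for $g_0$. From $f*g\le f_0*g+f*g_0+\sum_{i,j\ge1}f_i*g_j$ and \eqref{eq:young},
\[
\|f*g\|_p^p\le(m^2+2)^\rho\Bigl(2\|f\|_p^p\|g\|_p^p+\sum_{i,j\ge1}\|f_i*g_j\|_p^p\Bigr).
\]
The first term sums to $O(q^2)$. The non-zero pieces with index at least one form regular systems. Their parameters are at most $\nu_1$ and $\nu_2$, because $\sum_i\|f_i\|_1^p\le\|f\|_1^p$.
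\end{IEEEproof}

\begin{lemma}\label{lem:square}
For every $q$ that is sufficiently large in terms of $\rho$, some Latin square of order $q$ satisfies (P1), (P2) and (P3).
\end{lemma}
\begin{IEEEproof}
For $z=(x_1,x_2,u)$, let $\xi_z$ be the indicator of $L(x_1,x_2)=u$. We use the following theorem \cite{JP,Keevash}: there is an absolute constant $C_0$ such that, for all large $q$, some distribution on the Latin squares of order $q$ satisfies
\[
\Pr\{\xi_z=1\text{ for all }z\in Z\}\le t^{|Z|}\quad\text{for every }Z\subseteq\X^3,\qquad t=C_0/q.
\]
Draw $L$ from this distribution. Let $\E_t$ denote expectation when the $\xi_z$ are instead independent Bernoulli$(t)$ variables. Call a function of $\xi$ \emph{positive} if its multilinear expansion has non-negative coefficients. Every positive $Q$ satisfies $\E Q\le\E_tQ$. Sums and products of positive functions are positive, and so is $e^{c\xi_z}=1+(e^c-1)\xi_z$ for $c\ge0$. We show that each property fails with probability $o(1)$.

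For (P1), fix $A,B,T$ and let $r=\sum_{u\in T}r(A,B,u)$. Then $\E e^r\le\E_te^r\le\exp(2t|A||B||T|)$. By Markov's inequality, (P1) fails for these sets with probability at most $e^{-3q}$. There are $8^q$ choices of sets, and $8<e^3$.

For (P2), fix $\Phi,\Psi$ and discard any zero functions. For a triple $(\phi,\psi,u)$, write $S=(\phi*\psi)(u)=\sum_zc_z\xi_z$, and put
\[
\sigma=t\sum_zc_z,\qquad R=\sum_z\min\{1,c_z/\sigma\}\xi_z,\qquad Q=p^pe^R\Bigl(\sigma^p+\sum_zc_z^p\xi_z\Bigr).
\]
The function $Q$ is positive. Since $S\le R\max\{\sigma,\max_zc_z\xi_z\}$ and $R^p\le p^pe^R$, we have $S^p\le Q$. Also $\E_te^R\le e^2$ and $\E_t[\xi_ze^R]\le te^3$. This gives a form of Rosenthal's inequality \cite{Rosenthal}:
\begin{equation}\label{eq:rosenthal}
\E_tQ\le p^pe^3\Bigl(\sigma^p+t\sum_zc_z^p\Bigr)\lesssim\frac1q\bigl(q^{-\rho}\|\phi\|_1^p\|\psi\|_1^p+\|\phi\|_p^p\|\psi\|_p^p\bigr).
\end{equation}
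Different triples depend on disjoint sets of variables. Using $e^v\le1+2v$ on $[0,1]$, with sums and products over all triples,
\[
\E\exp\Bigl(M^{-p}\sum\min\{S,M\}^p\Bigr)\le\E_t\prod\bigl(1+2M^{-p}Q\bigr)\le\exp\Bigl(2M^{-p}\sum\E_tQ\Bigr).
\]
As $M^p=5^p\sqrt q$, the sum $\sum\min\{S,M\}^p$ exceeds $q^2+2\sum\E_tQ$ with probability at most $\exp(-5^{-p}q^{3/2})$. A family is determined by giving, for each covered point, its value and the least point of the support containing it, in a fixed order on $\X$. So there are at most $(qK+1)^{2q}\le q^{4q}$ pairs of families. The union bound and \eqref{eq:rosenthal} give (P2).

For (P3), fix families of non-empty sets with $\sum|A|+\sum|B|=n\ge1$. For a triple $(A,B,u)$, let $r=r(A,B,u)$, $j_0=\frac K8(1+|A||B|/q)$ and $\hat r=r\,1\{r\ge j_0\}$. Then
\[
K^{\hat r/2}\le1+\sum_{j\ge j_0}K^{j/2}\binom rj.
\]
The right side is positive, because $\binom rj$ is an elementary symmetric polynomial in the $\xi_z$. For $j\ge j_0$,
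\[
\E_t\binom rj\le\Bigl(\frac{et|A||B|}j\Bigr)^j\le\Bigl(\frac{8eC_0}K\Bigr)^j.
\]
Since $j_0\ge q^\epsilon/8$, the right side above has $\E_t$-mean at most $1+q^{-3}$ for large $q$. There are at most $q^3$ triples, and they depend on disjoint variables. Hence $\E K^{\sum\hat r/2}\le e$, and $\Pr\{\sum\hat r>8n/\epsilon\}\le eq^{-4n}$. A pair of families is determined by listing, for each of its $n$ points, the family, the point and the least point of its set. There are thus at most $(2q^2)^n$ pairs, and $\sum_{n\ge1}e(2/q^2)^n=o(1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:constant}
There is $c(\rho)>0$ such that $\Lambda(L)\ge c(\rho)$ for every Latin square of order $q\ge3$.
\end{lemma}
\begin{IEEEproof}
Combine two copies of the channel $R_m$ of Lemma~\ref{lem:mix}, with $m=\lceil\sqrt q\rceil$ and outputs $A,B$. Given $(A,B,U)$, the letter $X_2$ is uniform on $r=r(A,B,U)$ points. Thus $N^+=\E r^\rho$ and $H(U\mid AB)=2\log m-\E\log r$. By \eqref{eq:N},
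\[
\Delta\ge\log\E r^\rho-\rho\,\E\log r.
\]
Given $(X_1,X_2)$, the other cells holding the letter $U$ match the remaining rows with the remaining columns. So, for every $L$, the variable $r-1$ is distributed as the size of the intersection of two independent uniform $(m-1)$-subsets of a $(q-1)$-set. Since $2\le m\le q-1$, it is not constant, and the bound is positive for each $q$. As $q\to\infty$, the variable $r-1$ converges in law to a Poisson variable of mean one, and its factorial moments are at most one. The bound therefore tends to a positive limit.
\end{IEEEproof}

\begin{lemma}\label{lem:kernel}
Let $q\ge3$. A trivial bijection of $\X^n$ has $E_0(\rho,W^{(i)})=E_0(\rho,W)$ for all $i$ and $W$. Every other bijection satisfies \eqref{eq:nogo}.
\end{lemma}
\begin{IEEEproof}
For a trivial bijection, the values of $U_i$ divide the subcube $\{U^{i-1}=u^{i-1}\}$ into $q$ disjoint subcubes, which must all fix the same new coordinate $j$. On this event, $U_i$ is a relabeling of $X_j$, and the first assertion follows from \eqref{eq:N}.

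Now suppose that \eqref{eq:nogo} fails. Then $\prod_iN(W_*^{(i)})\le(q-1)^{n\rho}$. By the chain rule, the conditional entropies of the synthesized channels sum to $n\log(q-1)$. Each of these channels therefore attains equality in the lower bound of \eqref{eq:N}. Its posteriors are uniform on sets of some size $k_i\le q$, and $\prod_ik_i=(q-1)^n$. Since $q$ does not divide $(q-1)^n$, no $k_i$ equals $q$. Hence every $k_i$ equals $q-1$.

We show by induction on $i$ that the bijection is trivial. Condition on a subcube $\{U^{i-1}=u^{i-1}\}$, and regard the indicator $\chi$ of $\{U_i=u_i\}$ as a function of the free coordinates. It has mean $1/q$ and variance $(q-1)/q^2$. The posterior probability of $\{U_i=u_i\}$ is $\mathcal T\chi$, where $\mathcal T$ is the tensor power of the symmetric matrix $W_*$ over the free coordinates. This function has mean $1/q$ and takes only the values $0$ and $1/(q-1)$. Therefore
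\[
\operatorname{Var}(\mathcal T\chi)=\frac1{q(q-1)}-\frac1{q^2}=\frac{\operatorname{Var}(\chi)}{(q-1)^2}.
\]
Identify $\X$ with $\mathbb Z_q$. A character involving exactly $d$ coordinates is an eigenvector of $\mathcal T$ with eigenvalue $(-1/(q-1))^d$. As $q\ge3$, the last identity forces all Fourier coefficients of $\chi$ with $d\ge2$ to vanish. So $\chi$ is a sum of functions of single coordinates. Two non-constant summands would give it at least three values, hence $\chi$ depends on one coordinate. Its mean is $1/q$, so it is the indicator of one value of that coordinate, and $\{U^i=u^i\}$ is a subcube.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{AT} M.~Alsan and E.~Telatar, ``Submartingale property of $E_0$ under the polarization transformations,'' arXiv:1207.6788, 2012.
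\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.
\bibitem{Alsan} M.~Alsan, ``Extremality properties for the basic polarization transformations,'' arXiv:1301.5258, 2013.
\bibitem{STA} E.~\c{S}a\c{s}o\u{g}lu, E.~Telatar, and E.~Ar{\i}kan, ``Polarization for arbitrary discrete memoryless channels,'' arXiv:0908.0302, 2009.
\bibitem{MT} R.~Mori and T.~Tanaka, ``Source and channel polarization over finite fields and Reed--Solomon matrices,'' arXiv:1211.5264, 2012.
\bibitem{NT} R.~Nasser and E.~Telatar, ``Polar codes for arbitrary DMCs and arbitrary MACs,'' arXiv:1311.3123, 2013.
\bibitem{ALM} E.~Abbe, J.~Li, and M.~Madiman, ``Entropies of weighted sums in cyclic groups and an application to polar codes,'' arXiv:1512.00135, 2015.
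\bibitem{JP} V.~Jain and H.~T. Pham, ``Optimal thresholds for Latin squares, Steiner triple systems, and edge colorings,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2024.
\bibitem{Keevash} P.~Keevash, ``The optimal edge-colouring threshold,'' arXiv:2212.04397, 2022.
\bibitem{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi, ``On the second eigenvalue in random regular graphs,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1989.
\bibitem{ADFS} N.~Alon, I.~Dinur, E.~Friedgut, and B.~Sudakov, ``Graph products, Fourier analysis and spectral techniques,'' \emph{Geom. Funct. Anal.}, vol.~14, pp.~913--940, 2004.
\bibitem{GL} D.~Greenwell and L.~Lov\'asz, ``Applications of product colouring,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~25, pp.~335--340, 1974.
\bibitem{Rosenthal} H.~P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol.~8, pp.~273--303, 1970.
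\end{thebibliography}
\end{document}
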